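# Nash Equilibrium Constrained Bidding without Self-Dominance: Global Optimality in Smoothed Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that bids for many budget-constrained advertisers would like to reach the Nash equilibrium of highest welfare. Mou et al. (2025) formulate this task for softmax second-price auctions. Their convergence theorem assumes self-dominance, exact primal solves and a curvature inequality, and it yields a KKT point with no rate. We give an algorithm that needs none of these assumptions and converges to the *globally optimal* equilibria. At any fixed temperature and precision, its running time is linear in the size of the market. For almost every budget vector it converges geometrically. Our main result is that, for arbitrary values and independently perturbed budgets, it reaches precision $\varepsilon$ at any fixed temperature in time polynomial in the market size and $\log(1/\varepsilon)$, with high probability. Two hardness results show that the perturbation is necessary and that the degree of the polynomial must grow exponentially with the inverse temperature.

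## 1 Introduction

In auto-bidding, each advertiser hands its budget to an agent that scales the advertiser's values by a bidding factor. Each agent's cost depends on the factors of all the others. The resulting game can have several equilibria, with different welfare.

Mou et al. (2025) therefore propose *Nash Equilibrium Constrained Bidding* (NCB), which maximizes welfare over the equilibria. Their main theorem, the Global Convergence Guarantee, states that an augmented Lagrangian method converges, and they show that the limit is a KKT point. The theorem requires exact primal solves, an inequality between the singular values and the curvature of the constraints, and *self-dominance*:
$$\partial C_i/\partial\alpha_i>\textstyle\sum_{j\ne i}|\partial C_i/\partial\alpha_j|\quad\text{for all } i,$$
where $C_i$ is the cost and $\alpha_i$ the bidding factor of agent $i$.

This leaves the selection problem open. NCB has $N$ variables and $N$ equality constraints, so every equilibrium with an invertible constraint Jacobian is a KKT point, whatever its welfare.

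Other work does not close the gap. Afiouni and Kroer (2026) prove geometric convergence of pacing dynamics under a related dominance condition, but that condition makes the equilibrium unique. The selection algorithm for aggregative games of Cummings et al. (2015) is approximate and takes time exponential in the dimension of the aggregate. Here that dimension is proportional to the number of impressions. Appendix A discusses related work further.

We solve NCB to global optimality with no condition on how agents interact. Consider $N$ agents and $K$ impressions, and let $L$ be the ratio of the largest admissible bid to the temperature. We obtain three results.

- **Convergence (Theorem 3.4).** In every market that has an equilibrium, our outputs converge to the set of optimal equilibria. For fixed $L$ and fixed precision, the time is $O(NK)$.
- **Complexity (Theorem 3.7).** Let the values be arbitrary and the budgets independently perturbed. With probability at least $1-1/N$, every precision $\varepsilon$ is reached in time
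$$NK\cdot\min\{N,2/\varepsilon\}^{\chi}\cdot\log^3(2/\varepsilon),$$
and the market has at most $N^\chi$ equilibria. For a fixed perturbation size, $\chi=e^{O(1+L)}$, independently of $N$ and $K$.
- **Limits (Theorem 3.8).** Without perturbation, the problem is NP-hard at every fixed $L$. With perturbation, an exponent $e^{o(L)}$ would solve 3SAT in subexponential time.

The main step is a probabilistic lemma. At *all* $h$-approximate equilibria simultaneously, knowing the market to accuracy $h$ determines the average agent's factor to accuracy $O(h)$. This holds even when individual cost curves are flat. Each additional bit of accuracy then costs only a constant branching factor. Once the accuracy is of order $(\log N)/N$, the equilibrium equations are a contraction in all but $O(\log N)$ directions, and we search those directly.

## 2 Preliminaries

We use the model of Mou et al. There are $N\ge2$ agents and $K$ impressions. Agent $i$ has budget $B_i$ and values $v_{i,k}\in[0,V]$, and bids $\alpha_iv_{i,k}$ with $\alpha_i\in[0,A]$.

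**Auction Mechanism.** At temperature $\tau>0$, the winning probability and the market price are
$$p_{i,k}=\frac{e^{\alpha_iv_{i,k}/\tau}}{\sum_je^{\alpha_jv_{j,k}/\tau}},\qquad m_{i,k}=\sum_{j\ne i}\frac{p_{j,k}}{1-p_{i,k}}\,\alpha_jv_{j,k}.$$
Agent $i$ obtains value $R_i=\sum_kp_{i,k}v_{i,k}$ at cost $C_i=\sum_kp_{i,k}m_{i,k}$.

**Normalization.** Let $L=AV/\tau$. We rescale so that $A=V=1$ and $\tau=1/L$, and denote profiles of factors by $x,y\in[0,1]^N$. Put
$$c_i=\tfrac NKC_i,\qquad\beta_i=\tfrac NKB_i,\qquad \mathrm{SW}=\tfrac1K\textstyle\sum_iR_i .$$
We write $c_i(s;y)$ for the cost of agent $i$ when it uses $s$ and the others follow $y$. It is nondecreasing in $s$.

**Equilibrium.** A profile $x$ is an *$\varepsilon$-NE* if, for every $i$,
$$c_i(x)\le\beta_i+\varepsilon,\qquad\text{and}\qquad x_i<1\ \Rightarrow\ c_i(x)\ge\beta_i-\varepsilon .$$
An *NE* is a $0$-NE. This is the Fischer–Burmeister constraint of Mou et al. with no smoothing.

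**Conventions.** Running times count operations on real numbers, including exponentials, with standard costs for linear algebra. The symbol $\log$ has base 2. Constants in $O(\cdot)$ are absolute unless stated otherwise.

Our algorithm uses only the following properties of the auction, proved in Appendix B.

**Lemma 2.1 (Aggregative Structure).** *There are a number $\Gamma=e^{O(1+L)}$ with $\Gamma\ge2e^L$, a convex subset $\mathcal D$ of a $3K$-dimensional Euclidean space $\mathcal H$, curves $f_j:[0,1]\to\mathcal H$ and smooth functions $\psi_i:[0,1]\times\mathcal D\to\mathbb R$ with the following properties. Put $u(x)=\frac1N\sum_jf_j(x_j)$ and $u_{-i}(x)=\frac1N\sum_{j\ne i}f_j(x_j)$.*

*(a) $u_{-i}(y)\in\mathcal D$ and $c_i(s;y)=\psi_i(s,u_{-i}(y))$. Also $\|f_j'\|,\|f_j''\|\le\Gamma$.*

*(b) $\psi_i$ and $\partial_s\psi_i$ are 1-Lipschitz in $u$, $\|\nabla_u\psi_i\|\le1$, and $\|\nabla_u\psi_i(s,u)-\nabla_u\psi_i(s',u')\|\le|s-s'|+\|u-u'\|$.*

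*(c) $0\le\partial_s\psi_i(s,u)\le\min\{\Gamma,\ e^{L|s-s'|}\partial_s\psi_i(s',u)\}$.*

*(d) $|\mathrm{SW}(x)-\mathrm{SW}(y)|\le\|u(x)-u(y)\|$.*

Unless a norm is specified, distances between profiles and nets of profiles refer to the pseudometric $d(x,y)=\|u(x)-u(y)\|$. The lemma gives
$$\max\{d(x,y),\ \|u_{-i}(x)-u_{-i}(y)\|\}\le\tfrac\Gamma N\|x-y\|_1,\tag{1}$$
$$|c_i(s;x)-c_i(s;y)|\le\|u_{-i}(x)-u_{-i}(y)\|\le d(x,y)+\tfrac\Gamma N.\tag{2}$$

## 3 Globally Optimal Equilibrium Constrained Bidding

**Problem Formulation.** NCB asks for an NE that maximizes $\mathrm{SW}$. An NE need not exist, because an agent that bids zero can still win and pay. We say that an algorithm *solves NCB to precision $\varepsilon\in(0,1]$* if it does one of two things:

- it returns an $\varepsilon$-NE $x$ with $\mathrm{SW}(x)\ge\mathrm{SW}(x^*)-\varepsilon$ for every NE $x^*$; or
- it correctly reports that no NE exists.

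**Illustrative Example.** Neither a large market nor a perturbation of the budgets removes the need to select.

**Example 3.1** (details in Appendix C). Fix $a\in(0,0.1]$ and a sufficiently large $L$. There are arbitrarily large markets with one NE of welfare at most $2a$ and another of welfare at least $0.4$. This holds for all budgets in a box whose side length does not depend on $N$. The first NE is a KKT point. A KKT guarantee can therefore lose an arbitrarily large factor in welfare.

### 3.1 Localize-and-Refine Framework

Although $u(x)$ has $3K$ coordinates, it varies in few directions. The next lemma is proved in Appendix B.

**Lemma 3.2 (Compression and Covering).**

*(a) Let $w_1,\dots,w_N\ge0$ have mean $\bar w$, and let $\eta\in(0,1]$. In time $NK(2/\eta)^{O(1)}$ one can compute an orthogonal projection $P$ of rank $1\le r=O(\eta^{-3})$ such that*
$$|x_j-y_j|\le\lambda w_j\ \ \forall j\quad\Longrightarrow\quad\|(I-P)(u(x)-u(y))\|\le\eta\Gamma\bar w\lambda .$$

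*(b) Let $H\ge1$, and let $X\subseteq[0,1]^N$ be a box with mean side length at most $Hh/\Gamma$. In time $NKe^{O(H^4)}$ one can compute an $h$-net of $X$ consisting of $e^{O(H^4)}$ points of $X$.*

**Parameters.** The algorithm takes a parameter $\varphi\ge1$, which does not affect its correctness. Let $J\ge2$ be the size bound in Lemma 3.2(b) for $H=212\Gamma\varphi$. Put
$$h_t=\Gamma2^{-t},\qquad Q=\lceil\log J\cdot\log N+\log(3N)\rceil .$$
Let $T$ be the largest integer $t\ge0$ with $N2^{-t}\ge Q$, or $0$ if there is none. Then
$$\Gamma/N\le h_T<2\Gamma Q/N,\qquad Q\le(\Gamma\varphi)^{O(1)}\log N.\tag{3}$$
Round each $\beta_i$ down to a multiple $\beta_i^\circ$ of $h_T$. The *cell* of $\beta$ is $\beta^\circ+[0,h_T)^N$.

**Stage 1: Localization.** For a profile $y$ and $h=h_t$, define $\mathrm{Box}(y,h)=\prod_iI_i$ as follows.

- If $c_i(0;y)>\beta_i^\circ+3h$ for some $i$, discard $y$.
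- If $c_i(1;y)<\beta_i^\circ-3h$, put $I_i=\{1\}$.
- Otherwise call $i$ *active*. Choose a closed interval $I_i\subseteq[0,1]$ that contains the nonempty set $\{s:|c_i(s;y)-\beta_i^\circ|\le3h\}$ and on which $|c_i(s;y)-\beta_i^\circ|\le4h$.

Slopes are at most $\Gamma$, so $O(t+1)$ bisection steps find each $I_i$.

Start from $\mathcal L_0=\{(1,\dots,1)\}$. For each $y\in\mathcal L_t$, compute an $h_{t+1}$-net of $\mathrm{Box}(y,h_t)$ by Lemma 3.2(b), with the smallest admissible $H$. The list $\mathcal L_{t+1}$ consists of the net points that are $13h_{t+1}$-NE for the budgets $\beta^\circ$.

**Stage 2: Refinement.** Let $h=h_T$ and $y\in\mathcal L_T$. Let $X=\mathrm{Box}(y,h)$, with active set $\mathcal A$ and center $\hat x$. For $i\in\mathcal A$ put
$$\mu_i=\partial_sc_i(\hat x_i;y),\qquad w_i=\min\{1,h/\mu_i\},$$
where $h/0=\infty$. Put $w_i=0$ for the other agents, and let $H=\max\{1,\Gamma\bar w/h\}$. Discard $y$ if $d(\hat x,y)>9\Gamma Hh$.

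For $z\in\mathbb R^{\mathcal A}$ define $\xi(z)\in X$ by letting $\xi_i(z)$ be the point of $I_i$ nearest to $\hat x_i+w_iz_i$. Inactive coordinates equal 1. For $i\in\mathcal A$ put
$$E_i(z)=\frac{c_i(\xi(z))}{h}-\frac{\xi_i(z)-\hat x_i}{w_i},\qquad\tilde\beta_i=\frac{\beta_i}h .$$
We will see that every NE in $X$ equals $\xi(z)$ for a solution of $z+E(z)=\tilde\beta$. The following lemma, proved in Appendix D, takes the place of self-dominance.

**Lemma 3.3 (Local Reduction).** *There are integers $r=O(H^3)$ and $n\le r+\min\{N,500\Gamma^2H^3Q\}$ and a decomposition $E=\Psi+U\Theta$ with the following properties in the maximum norm, where $M=168\Gamma^2H\sqrt r$.*

- *$\Psi$ is $\frac12$-Lipschitz, and $\|\Psi(z)-\Psi(0)\|_\infty\le M$.*
- *$\Theta:\mathbb R^{\mathcal A}\to[-M,M]^n$ is $21\Gamma H$-Lipschitz.*
- *$U:\mathbb R^n\to\mathbb R^{\mathcal A}$ is linear, with norm at most $\sqrt r$.*

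*The maps can be constructed and evaluated in time $NK(2H)^{O(1)}$. They depend on the budgets only through $\beta^\circ$.*

At *level* $l$, the cube $[-M,M]^n$ is divided into dyadic cubes of half-side $M2^{-l}$. To *test* a cube with center $\theta$, start at $z=0$ and apply
$$z\leftarrow\tilde\beta-U\theta-\Psi(z)$$
exactly $l+1$ times. The cube *survives* if $\|\theta-\Theta(z)\|_\infty\le2M^22^{-l}$. Its *candidate* is $\xi(z)$.

> **Algorithm 1 (Localize and Refine).** Input: a market, a precision $\varepsilon$ and a parameter $\varphi$.
>
> 1. Let $t_\varepsilon$ be the least $t$ with $14h_t\le\varepsilon$. Compute $\mathcal L_t$ for $t\le\min\{t_\varepsilon,T\}$.
> 2. If $t_\varepsilon\le T$, take $\mathcal L_{t_\varepsilon}$ as the set of candidates.
> 3. Otherwise, for each undiscarded $y\in\mathcal L_T$, test the level-0 cube and then, recursively, the children of every survivor. Collect the candidates of the survivors at level $\lceil\log(3\Gamma M^2/\varepsilon)\rceil$.
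> 4. Among the candidates that are $\varepsilon$-NE, return one of highest welfare. If there is none, report that no NE exists.

### 3.2 Theoretical Convergence Analysis

Let $x^\varepsilon$ be the output of Algorithm 1, and let $\mathrm{Opt}$ be the set of optimal NE. The proof of the next theorem is in Appendix E.

**Theorem 3.4 (Global Convergence to the Optimum).** *Let the values and the temperature be arbitrary.*

*(a) For every budget vector, Algorithm 1 solves NCB to precision $\varepsilon$ in time $NK\exp((\Gamma\varphi/\varepsilon)^{O(1)})$. If an NE exists, then $\mathrm{dist}_\infty(x^\varepsilon,\mathrm{Opt})\to0$ as $\varepsilon\to0$. If none exists, the algorithm reports this for all small $\varepsilon$.*

*(b) For Lebesgue-almost every budget vector, the time is $O(\log^3(2/\varepsilon))$, and $\mathrm{dist}_\infty(x^\varepsilon,\mathrm{Opt})=O(\varepsilon)$ if an NE exists. These two constants depend on the market and on $\varphi$.*

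### 3.3 Computational Complexity Analysis

We now bound the constant in the running time of Theorem 3.4(b). We use smoothed analysis (Spielman and Teng, 2004) and perturb only the budgets.

**Definition 3.5 (Smooth Budgets).** Budgets are *$\varphi$-smooth* if the $\beta_i$ are independent and each has a density of total variation at most $\varphi$ on $\mathbb R$.

Such a density is bounded by $\varphi$. For example, an adversary may choose all $NK$ values and $N$ intervals of length $2/\varphi$, with each $\beta_i$ then drawn uniformly from its interval.

To state the key lemma, let $\mathcal E(\gamma)$ be the set of profiles $x$ such that, for all $i$,
$$x_i>0\Rightarrow c_i(x)\le\beta_i+\gamma,\qquad x_i<1\Rightarrow c_i(x)\ge\beta_i-\gamma.\tag{4}$$
This set contains every $\gamma$-NE. Let $\mathrm{len}_i(x,\gamma)$ be the length of the interval $\{s\in[0,1]:|c_i(s;x)-\beta_i|\le\gamma\}$.

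**Lemma 3.6 (Average Responsiveness).** *For $\varphi$-smooth budgets, with probability at least $1-\frac1{3N}$,*
$$\frac1N\sum_i\mathrm{len}_i(x,3h_t)\le53\varphi h_t\qquad\text{for all integers }t\le T\text{ and all }x\in\mathcal E(h_t).\tag{5}$$

**Theorem 3.7 (Smoothed Polynomial Time).** *There is an exponent $\chi=(\Gamma\varphi)^{O(1)}=e^{O(1+L)}\varphi^{O(1)}$ with the following property. For arbitrary values and $\varphi$-smooth budgets, with probability at least $1-1/N$:*

*(a) for every $\varepsilon\in(0,1]$, Algorithm 1 solves NCB to precision $\varepsilon$ in time at most*
$$NK\cdot\min\{N,2/\varepsilon\}^{\chi}\cdot\log^3(2/\varepsilon);$$

*(b) the market has at most $N^\chi$ equilibria.*

Both proofs are in Appendix F. The next result, proved in Appendix G, concerns the two restrictions in this theorem.

**Theorem 3.8 (Limits).**

*(a) For every fixed $L>0$, solving NCB to a precision given in binary is NP-hard, even when $K=1$.*

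*(b) A 3SAT formula can be mapped in polynomial time to a value matrix, with $L=\lceil10^4\ln N\rceil$, and a box of budgets whose uniform distribution is 800-smooth. For every budget vector in the box, a solution to precision $10^{-4}/K$ decides the formula.*

By (a), the perturbation cannot be dropped unless NP-hard problems can be solved in polynomial time. By (b), an exponent $\chi=e^{o(L)}$ at $\varphi=800$ would decide formulas of size $n$ in randomized time $\exp(n^{o(1)})$. Barring such an algorithm, $e^{\Theta(L)}$ is the right order of the exponent.

## 4 Conclusions

Global welfare maximization under the NE constraint requires neither dominance nor uniqueness. At fixed temperature it takes linear time for each fixed precision, and smoothed polynomial time for exponentially small precision.

These guarantees are for a new algorithm, not for the augmented Lagrangian iteration. They are theoretical, since the exponent is far too large for deployment at low temperature. By Theorem 3.8(b), an efficient method in that regime must use some structure in the values.

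## A Related Works

### A.1 Convergence of Auto-bidding Algorithms

Balseiro and Gur (2019) prove convergence of pacing under strong monotonicity. Afiouni and Kroer (2026) prove uniqueness and contraction under own-spend dominance. They verify that condition for certain large markets with logit *valuations*, a different model from the softmax *allocation* studied here. Where their hypotheses hold, their dynamics are much cheaper than Algorithm 1. Our results also cover markets with many equilibria.

### A.2 Complexity of Equilibria and Their Selection

For deterministic second-price auctions, finding a pacing equilibrium is PPAD-complete (Chen et al., 2024), and optimizing over equilibria is NP-hard (Conitzer et al., 2022). Anagnostides et al. (2026) prove tight inapproximability under return-on-spend constraints. Huang et al. (2026) compute a pacing equilibrium in polynomial time for a constant number of goods. Our proof of Theorem 3.8(b) uses the idea of Conitzer et al. of encoding a variable by two agents who set each other's prices.

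### A.3 Origins of the Techniques

Guessing an aggregate and restricting agents to approximate best responses is due to Kearns and Mansour (2002) and Cummings et al. (2015). Low-rank approximation of dense instances goes back to Frieze and Kannan (1999). The fixed-precision bound in Theorem 3.4(a) combines these ideas.

Stage 2 uses the normal map of Robinson (1992) and a Lyapunov–Schmidt reduction. Subdivision with an exclusion test is used for finite games by Berg and Sandholm (2017) and, in a smoothed setting, by Attias et al. (2025). Generic regularity by a Sard-type argument is classical (Harsanyi, 1973).

The new ingredients are Lemmas 3.3 and 3.6. They allow subdivision to run in polynomial time when $N$ and $K$ are both unbounded.

## B Proofs of Lemmas 2.1 and 3.2

**Proof of Lemma 2.1.** Let $\mathcal H=(\mathbb R^3)^K$, and write the $k$th block of $u$ as $u_k=(S_k,W_k,Y_k)$. Put
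$$f_j(s)_k=e^{Lsv_{j,k}}\,(1,\ sv_{j,k},\ v_{j,k}),\qquad\mathcal D=\big([\tfrac12,e^L]\times[0,e^L]^2\big)^K.$$
Both $u(x)$ and $u_{-i}(x)$ lie in $\mathcal D$. Define
$$\psi_i(s,u)=\frac1K\sum_k\frac{e^{Lsv_{i,k}}}{S_k+e^{Lsv_{i,k}}/N}\cdot\frac{W_k}{S_k}.$$
Then $c_i(s;y)=\psi_i(s,u_{-i}(y))$, and $\mathrm{SW}(x)$ equals $\frac1K\sum_kY_k/S_k$ evaluated at $u(x)$. As in Mou et al., these formulas give all costs in time $O(NK)$.

All denominators are at least $\frac12$. Hence every summand, as a function of $(s,u_k)$, has gradient and Hessian of norm at most some $\kappa=e^{O(1+L)}$ with $\kappa\ge1$. Give $\mathcal H$ the norm $\|u\|^2=\frac{\kappa^2}K\sum_k|u_k|^2$. The Cauchy–Schwarz inequality now gives (b) and (d). The bounds by $\Gamma$ in (a) and (c) hold for a suitable $\Gamma=e^{O(1+L)}$.

The $s$-derivative of the $k$th summand of $\psi_i$ is $NLv_{i,k}\,p(1-p)W_k/S_k\ge0$, where $p=e^{Lsv_{i,k}}/(NS_k+e^{Lsv_{i,k}})$. Since $|\partial_s\ln(p(1-p))|=Lv_{i,k}|1-2p|\le L$, the rest of (c) follows. ∎

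**Proof of Lemma 3.2(a).** We use the following theorem of Liberty (2013). Given a $p\times q$ matrix $Z$ and an integer $r_0\ge1$, one can compute in time $O(pqr_0^2)$ a matrix $Z'$ with $O(r_0)$ rows such that $\|Ze\|^2\le\|Z'e\|^2+\|Z\|_F^2/r_0$ for all unit vectors $e$. Consequently, the projection $P$ onto any subspace containing the rows of $Z'$ satisfies $\|(I-P)Z^\top\|^2\le\|Z\|_F^2/r_0$.

Split $[0,1]$ into $g=\lceil2/\eta\rceil$ equal intervals with left endpoints $s_1,\dots,s_g$. Let $Z$ have the $Ng$ rows $\sqrt{w_j/N}\,f_j'(s_l)$, so that $\|Z\|_F^2\le g\Gamma^2\bar w$. With $r_0=\lceil4g/\eta^2\rceil$ we obtain $\|(I-P)Z^\top\|\le\eta\Gamma\sqrt{\bar w}/2$.

Let $\gamma_{jl}$ be the signed length of the part of the path from $y_j$ to $x_j$ that lies in the $l$th interval. Then $\sum_l|\gamma_{jl}|\le\lambda w_j$. Put $\zeta_{jl}=\gamma_{jl}/\sqrt{Nw_j}$, or $0$ if $w_j=0$. Thus $\|\zeta\|^2\le\lambda^2\bar w$. Since $\|f_j''\|\le\Gamma$,
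$$\|u(x)-u(y)-Z^\top\zeta\|\le\Gamma\lambda\bar w/g\le\eta\Gamma\bar w\lambda/2 .$$
Adding $\|(I-P)Z^\top\zeta\|\le\eta\Gamma\bar w\lambda/2$ proves the claim. ∎

**Proof of Lemma 3.2(b).** Apply (a) with the side lengths as weights, $\lambda=1$ and $\eta=1/(2H)$. Differences of aggregates over $X$ then have norm at most $h/2$ outside the range of $P$. It remains to cover $Pu(X)$ to accuracy $h/2$ by images of points of $X$.

Place the agents at the leaves of a complete binary tree with at most $2N$ leaves. For a node with agent set $\mathcal S$, the partial sums $\frac1N\sum_{j\in\mathcal S}Pf_j(x_j)$ form a set of diameter at most $\sigma_{\mathcal S}=\frac\Gamma N\sum_{j\in\mathcal S}w_j$. Put $\eta_l=\eta/(4(l+1)^2)$.

At leaf $j$, keep a grid of spacing at most $\eta_0w_j$. At a node of height $l$, form all sums of one entry from each child. Keep a maximal subset with pairwise distances greater than $\eta_l\sigma_{\mathcal S}$, with pointers to the entries used. By a volume bound, at most $(3/\eta_l)^r$ entries remain.

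The accumulated error at the root is at most $\sum_l\eta_l\Gamma\bar w\le h/4$. One more pruning at distance $h/4$ leaves at most $(9H)^r=e^{O(H^4)}$ profiles, which form the required net. The internal nodes cost
$$\sum_l2N2^{-l}\,O(r)\,(3/\eta_l)^{3r}=Ne^{O(r\log(r/\eta))}=Ne^{O(H^4)}.$$
The leaves cost $NK(2H)^{O(1)}$. ∎

## C Illustrative Example

Let $K=1$. Take $n$ *small* agents with value $a$ and arbitrary budgets $\beta_i\in[0.15,0.2]$. Add $\lceil ne^{-L(1-a/2)}\rceil$ *large* agents with value 1 and $\beta_i>e^L$. Since $c_i\le e^L$, the large agents are never constrained, and they use factor 1. Below, $o(1)$ refers to letting $n\to\infty$ and then $L\to\infty$.

For a small agent put $\omega_i=e^{La(x_i-1/2)}$, and let $\bar\omega$ be the mean of these numbers. The large agents together win with probability $(1+o(1))/(1+\bar\omega)$. A small agent has cost
$$c_i=(1+o(1))\frac{\omega_i\,m}{1+\bar\omega},\qquad m=\frac{1+\frac an\sum_j\omega_jx_j}{1+\bar\omega},$$
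where the sum runs over the small agents.

If all factors equal 1, then $c_i=a+o(1)<0.15$ for the small agents. This profile is an NE with welfare $a+o(1)$. Every budget is slack, so the unsmoothed Fischer–Burmeister constraints have Jacobian $-I$. The profile is therefore a KKT point.

Now restrict the small agents to $[0,\frac12]^n$, where $\bar\omega\le1$. We have $c_i=o(1)$ when $x_i=0$, and $c_i\ge\frac14-o(1)$ when $x_i=\frac12$. The Poincaré–Miranda theorem gives a profile with $c_i=\beta_i$ for all small agents. It is an NE with welfare at least $\frac12-o(1)$.

## D Proof of Lemma 3.3

**(1) Size of the box.** By Lemma 2.1(c), the slope of $c_i(\cdot\,;y)$ lies in $[\mu_i/\Gamma,\Gamma\mu_i]$ for every active $i$. This function varies by at most $8h$ on $I_i$. Together with (1), this gives
$$|I_i|\le8\Gamma w_i,\qquad d(x,\hat x)\le8\Gamma Hh\quad(x\in X).\tag{6}$$
If $y$ is not discarded, then (2) and $\Gamma/N\le h$ give
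$$\|u_{-i}(x)-u_{-i}(y)\|\le18\Gamma Hh\quad(x\in X).\tag{7}$$

**(2) The decomposition.** Let $\delta=1/(250\Gamma^2H^2)$ and $F=\{i\in\mathcal A:w_i>\delta\}$. By (3),
$$|F|\le N\bar w/\delta\le NHh/(\Gamma\delta)\le500\Gamma^2H^3Q .$$
Apply Lemma 3.2(a) to $w$ with $\eta=1/(4H)$, and let $e_1,\dots,e_r$ be an orthonormal basis of the range of $P$. Put $g_i=\nabla_u\psi_i(\hat x_i,u_{-i}(y))$, so that $\|g_i\|\le1$.

The map $\Theta$ has the following $n=|F|+r$ coordinates:
$$\Theta_i(z)=E_i(z)-E_i(0)\quad(i\in F),\qquad\Theta_{(m)}(z)=\frac{\langle e_m,\,u(\xi(z))-u(\hat x)\rangle}h\quad(m\le r).$$
Put $(U\theta)_i=\theta_i$ for $i\in F$, and $(U\theta)_i=\sum_m\langle g_i,e_m\rangle\theta_{(m)}$ for $i\in\mathcal A\setminus F$. Then $\|U\|\le\sqrt r$. Let $\Psi=E-U\Theta$. Its coordinates in $F$ are constant.

**(3) Contraction.** Let $\lambda=\|z-z'\|_\infty$, $x=\xi(z)$ and $x'=\xi(z')$. Write $\Delta$ for the difference of a quantity between these two points. Then $|\Delta x_j|\le\lambda w_j$, so $\|\Delta u\|,\|\Delta u_{-i}\|\le Hh\lambda$ by (1).

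Let $i\in\mathcal A\setminus F$. Then $w_i=h/\mu_i\le\delta$, and hence $h\le\Gamma\delta$. Integrating along the segment from $(x_i',u_{-i}(x'))$ to $(x_i,u_{-i}(x))$ gives
$$h\,\Delta\Psi_i=\int_0^1(\partial_s\psi_i-\mu_i)\Delta x_i+\int_0^1\langle\nabla_u\psi_i-g_i,\Delta u_{-i}\rangle+\langle g_i,\Delta u_{-i}-\Delta u\rangle+\langle g_i,(I-P)\Delta u\rangle .$$
On this segment, (6), (7) and Lemma 2.1 give
$$|\partial_s\psi_i-\mu_i|\le(e^{8L\Gamma\delta}-1)\mu_i+18\Gamma Hh\le16\Gamma^2\delta\mu_i+18\Gamma Hh,$$
$$\|\nabla_u\psi_i-g_i\|\le8\Gamma\delta+18\Gamma Hh\le26\Gamma^2H\delta .$$
After division by $h\lambda$, the four terms are therefore bounded in absolute value by
$$34\Gamma^2H\delta,\qquad26\Gamma^2H^2\delta,\qquad\frac{\Gamma w_i}{Nh}\le\delta,\qquad\eta H=\frac14 .$$
Their sum is at most $\frac{61}{250}+\frac14<\frac12$.

**(4) The remaining bounds.** For $i\in F$ we have $\partial_s\psi_i\le\Gamma\mu_i+18\Gamma Hh$ on the same segment. Since $\mu_iw_i\le h$ and $w_i\le1$,
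$$|\Delta E_i|\le(\Gamma+18\Gamma H+H+1)\lambda\le21\Gamma H\lambda .$$
Also $|\Delta\Theta_{(m)}|\le H\lambda$. So $\Theta$ is $21\Gamma H$-Lipschitz.

Both $\Theta$ and $\Psi$ depend on $z$ only through $\xi(z)$. By (6), every value of $\xi$ is attained at some $z$ with $\|z\|_\infty\le8\Gamma$. As $\Theta(0)=0$, we get $\|\Theta(z)\|_\infty\le168\Gamma^2H\le M$ and $\|\Psi(z)-\Psi(0)\|_\infty\le4\Gamma\le M$.

The time bound follows from Lemma 3.2(a) and the explicit formulas. Neither Stage 1 nor this construction uses any budget information beyond $\beta^\circ$. ∎

## E Proof of Theorem 3.4

We first prove three lemmas.

**Lemma E.1 (Stage 1 Loses No Equilibrium).** *Let $x^*$ be an NE and $0\le t\le T$. Some $y\in\mathcal L_t$ satisfies $d(x^*,y)\le h_t$. Such a $y$ is not discarded in either stage, and $x^*\in\mathrm{Box}(y,h_t)$. For $t\ge1$, every member of $\mathcal L_t$ is a $14h_t$-NE.*

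*Proof.* For $t=0$, the distance bound follows from (1). Suppose that $d(x^*,y)\le h=h_t$. By (2) and (3), $|c_i(x_i^*;y)-c_i(x^*)|\le2h$. Also $0\le\beta_i-\beta_i^\circ\le h$.

Hence $c_i(x_i^*;y)\le\beta_i^\circ+3h$ for all $i$, and $c_i(x_i^*;y)\ge\beta_i^\circ-3h$ whenever $x_i^*<1$. So $\mathrm{Box}(y,h)$ is defined and contains $x^*$. If $t=T$, then (6) gives $d(\hat x,y)\le9\Gamma Hh$, so Stage 2 keeps $y$.

If $t<T$, some net point $x$ has $d(x,x^*)\le h/2$, and hence $d(x,y)\le3h/2$. By (2) and the definition of the box, $x$ is an approximate NE for $\beta^\circ$ with error at most $4h+5h/2=13h_{t+1}$. Thus $x\in\mathcal L_{t+1}$, which completes the induction. Passing from $\beta^\circ$ to $\beta$ adds at most $h_T$ to the error, which gives the last claim. ∎

Since $\Psi$ is $\frac12$-Lipschitz, the equation $z+\Psi(z)=\omega$ has a unique solution $Z(\omega)$, and $Z$ is 2-Lipschitz. Define
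$$\mathrm{res}(\theta)=\theta-\Theta\big(Z(\tilde\beta-U\theta)\big).$$
Its Lipschitz constant is at most $1+42\Gamma H\sqrt r\le M$. By Lemma 3.3, the first iterate of a test is within $M$ of $Z(\tilde\beta-U\theta)$. The final iterate $z$ therefore satisfies
$$\|z-Z(\tilde\beta-U\theta)\|_\infty\le M2^{-l},\qquad\|\theta-\Theta(z)-\mathrm{res}(\theta)\|_\infty\le M^22^{-l}.\tag{8}$$

**Lemma E.2 (Stage 2 Loses No Equilibrium).** *There is an injection $x^*\mapsto\theta^*$ from the NE in $X$ to $[-M,M]^n$ such that every cube containing $\theta^*$ survives. At level $l$, put $\lambda=M^22^{-l}$. The candidate $x$ of such a cube is a $3\Gamma\lambda$-NE, and $\mathrm{SW}(x)\ge\mathrm{SW}(x^*)-\Gamma\lambda$.*

*Proof.* For $i\in\mathcal A$ put
$$z_i^*=\frac{x_i^*-\hat x_i}{w_i}+\frac{\beta_i-c_i(x^*)}h .$$
The second term is nonnegative, and it is positive only if $x_i^*=1$. Hence $\xi(z^*)=x^*$ and $z^*+E(z^*)=\tilde\beta$.

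Let $\theta^*=\Theta(z^*)$. Then $z^*=Z(\tilde\beta-U\theta^*)$, so $\theta^*$ determines $x^*$ and $\mathrm{res}(\theta^*)=0$. The center of a level-$l$ cube containing $\theta^*$ has residual at most $M^22^{-l}$. By (8) the cube survives.

Moreover $\|z-z^*\|_\infty\le(2\sqrt r+1)M2^{-l}\le\lambda$. This gives $\|x-x^*\|_\infty\le\lambda$. By Lemma 2.1, we obtain $|c_i(x)-c_i(x^*)|\le2\Gamma\lambda$ and the welfare bound.

It remains to treat an agent with $x_i<1$ and positive slack $\beta_i-c_i(x^*)$. Such an agent is active and has $x_i^*=1$, so $z_i<(1-\hat x_i)/w_i$. Its slack is therefore at most $h\lambda\le\Gamma\lambda$. Thus $x$ is a $3\Gamma\lambda$-NE. ∎

**Lemma E.3 (Few Survivors).** *Fix a cell and an undiscarded $y\in\mathcal L_T$. For every level $l$, the number of survivors, averaged over $\beta$ uniform in the cell, is at most $8(4M^3)^nN^r$.*

*Proof.* The maps $\Theta,U,Z$ are the same throughout the cell, and $\tilde\beta$ is uniform in a unit cube $\mathcal C\subset\mathbb R^{\mathcal A}$. By (8), a surviving center satisfies $\|\mathrm{res}(\theta)\|_\infty\le3M^22^{-l}$. For each center $\theta$, substitute $\omega=\tilde\beta-U\theta$. The average is then at most
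$$\int_{\mathcal C-U[-M,M]^n}\#\big\{\text{centers }\theta:\|\theta-\Theta(Z(\omega))\|_\infty\le3M^22^{-l}\big\}\,d\omega .$$
Centers have spacing $2M2^{-l}$, so the integrand is at most $(3M+1)^n$.

By the form of $U$ in Appendix D, the domain is a product of a set in $\mathbb R^F$ and a set in $\mathbb R^{\mathcal A\setminus F}$. The first has volume $(1+2M)^{|F|}$.

For the second, cut $[-M,M]^r$ into at most $(M^2N)^r$ cubes of half-side at most $1/(N\sqrt r)$. Each contributes a subset of a cube of side $1+2/N$, whose volume is at most $e^2<8$. Multiplying these bounds proves the claim. ∎

Let $\nu_l$ be the total number of survivors at level $l$ over all $y\in\mathcal L_T$, when the subdivision is continued indefinitely.

**Proof of Theorem 3.4(a).** Lemmas E.1, E.2 and 2.1(d) show that, for each NE $x^*$, some candidate is an $\varepsilon$-NE with welfare at least $\mathrm{SW}(x^*)-\varepsilon$. So the algorithm is correct.

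Every limit point of $\varepsilon$-NE, as $\varepsilon\to0$, is an NE. Compactness and the continuity of $\mathrm{SW}$ give both limiting statements.

In round $t$, Lemma 3.2(b) applies with $H\le2^{t+1}$. Reaching $\mathcal L_t$ therefore costs $NK\exp(O(2^{4t}))$. Since $2^{t_\varepsilon}\le28\Gamma/\varepsilon$, this bounds the cost of Stage 1.

If Stage 2 is used, then $\varepsilon<14h_T<28\Gamma Q/N$. By (3),
$$N\le(\Gamma\varphi/\varepsilon)^{O(1)}.\tag{9}$$
In that stage $H\le N$ and $n=O(N^3)$. Even testing every cube then takes time $K\exp((\Gamma\varphi/\varepsilon)^{O(1)})$. ∎

**Proof of Theorem 3.4(b).** By Lemma E.3, $\sum_l\nu_l/(l+1)^2$ is integrable on every cell, so it is finite almost everywhere. A survivor at level $l$ causes $2^n$ tests of $l+2$ iterations each. Hence the work up to level $l$ is $O((l+1)^3)$, with a constant depending on the market. This is the time bound.

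For the rate, let $\Pi$ be the projection onto $[0,1]^N$, and define $G:\mathbb R^N\to\mathbb R^N$ by
$$G(z)=c(\Pi z)+z-\Pi z .$$
This map is Lipschitz. By Rademacher's theorem and the area formula (Evans and Gariepy, 1992, Chapter 3), almost every $\beta$ has the following property: $G$ is differentiable, with invertible derivative, at every point of $G^{-1}(\beta)$.

Fix such a $\beta$ for which an NE exists. Near each $z^*\in G^{-1}(\beta)$, the norm $\|G(z)-\beta\|_\infty$ is at least a positive multiple of $\|z-z^*\|_\infty$. The map $G$ is proper, because $G(z)-z$ is bounded. Hence $G^{-1}(\beta)$ is finite, and
$$\mathrm{dist}_\infty(z,G^{-1}(\beta))=O(\|G(z)-\beta\|_\infty)$$
whenever $\|G(z)-\beta\|_\infty$ is small.

Given an $\varepsilon$-NE $x$, put $z_i=1+(\beta_i-c_i(x))^+$ if $x_i=1$, and $z_i=x_i$ otherwise. Then $\Pi z=x$ and $\|G(z)-\beta\|_\infty\le\varepsilon$. So the finite set $\Pi G^{-1}(\beta)$ contains every NE, and $x^\varepsilon$ is within $O(\varepsilon)$ of it in the maximum norm. By (a), the nearest point of this set lies in $\mathrm{Opt}$ for all small $\varepsilon$. ∎

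## F Proofs of Lemma 3.6 and Theorem 3.7

For a fixed profile, the bound (5) holds in expectation. The difficulty is that $\mathcal E(h_t)$ depends on the budgets. We show that, up to distance $O(h_t)$, this set can be located without looking at any given group of $\lfloor N2^{-t}\rfloor$ budgets.

**Proof of Lemma 3.6.** Let $\mathcal G_t$ be the statement that (5) holds at index $t$. It is trivial for $t\le0$. Let $\mathrm{cov}_t$ be the least size of an $h_t$-net of $\mathcal E(h_t)$ contained in $\mathcal E(h_t)$. By (1), $\mathrm{cov}_0\le1$.

**(1) If $\mathcal G_t$ holds and $0\le t<T$, then $\mathrm{cov}_{t+1}\le J\,\mathrm{cov}_t$.** Put $h=h_t$. Each $x\in\mathcal E(h/2)$ is within $h$ of a point $y$ of a minimal net of $\mathcal E(h)$. By (2), $x_i$ lies in the set
$$\{s:\ s>0\Rightarrow c_i(s;y)\le\beta_i+3h,\quad s<1\Rightarrow c_i(s;y)\ge\beta_i-3h\}.$$
By monotonicity, this set is $\{0\}$, $\{1\}$, or an interval of length $\mathrm{len}_i(y,3h)$. These sets therefore form a box with mean side length at most $53\varphi h$.

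Lemma 3.2(b) covers the box by $J$ balls of radius $h/4$. Choosing a point of $\mathcal E(h/2)$ in each ball that meets this set gives the required net.

**(2) Nets that ignore $q$ budgets.** Fix $1\le t\le T$. Put $h=h_t$ and $q=\lfloor N2^{-t}\rfloor$, so that $Q\le q\le Nh/\Gamma$. Fix a finite ordered $h$-net $\mathcal N$ of $[0,1]^N$, independent of the budgets.

For a set $\mathcal S$ of $q$ agents, define three objects.

- $\mathcal E_{\mathcal S}$ is the set of profiles that satisfy (4) with $\gamma=h$ for all $i\notin\mathcal S$.
- $\mathcal N_{\mathcal S}$ is the set of points of $\mathcal N$ within $h$ of $\mathcal E_{\mathcal S}$.
- $\mathcal Y_{\mathcal S}$ is the greedily chosen maximal subset of $\mathcal N_{\mathcal S}$ with pairwise distances greater than $8h$.

Membership in $\mathcal N_{\mathcal S}$ is a closed condition on $(\beta_i)_{i\notin\mathcal S}$. So $\mathcal Y_{\mathcal S}$ is a measurable function of those budgets alone.

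Take $x\in\mathcal E_{\mathcal S}$. For each $i\in\mathcal S$, replace $x_i$ by a factor that satisfies (4) with $\gamma=0$ against $x$. Such a factor exists by the intermediate value theorem. By (1), the replacement moves $u$ and every $u_{-i}$ by at most $\Gamma q/N\le h$. The new profile thus lies in $\mathcal E(2h)=\mathcal E(h_{t-1})$ and is within $h$ of $x$.

It follows that $\mathcal N_{\mathcal S}$ is covered by $\mathrm{cov}_{t-1}$ balls of radius $h+h+2h=4h$. Therefore
$$|\mathcal Y_{\mathcal S}|\le\mathrm{cov}_{t-1}.\tag{10}$$
Conversely, every $x\in\mathcal E(h)\subseteq\mathcal E_{\mathcal S}$ is within $9h$ of some $y\in\mathcal Y_{\mathcal S}$. For this $y$, inequality (2) gives
$$\mathrm{len}_i(x,3h)\le\mathrm{len}_i(y,13h)\quad\text{for all }i.\tag{11}$$

**(3) A moment bound.** Define
$$\Phi=\sum_{|\mathcal S|=q}\mathbf 1\{|\mathcal Y_{\mathcal S}|\le J^{t-1}\}\sum_{y\in\mathcal Y_{\mathcal S}}\ \prod_{i\in\mathcal S}\mathrm{len}_i(y,13h).$$
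For fixed $y$, the variable $\mathrm{len}_i(y,13h)$ depends only on $\beta_i$. Its mean is
$$\int_0^1\Pr\big[|c_i(s;y)-\beta_i|\le13h\big]\,ds\le26\varphi h .$$
In each term of $\Phi$, condition on the budgets outside $\mathcal S$. Independence gives
$$\mathbb E\,\Phi\le\frac{N^q}{q!}\,J^{t-1}(26\varphi h)^q.\tag{12}$$

**(4) The first failure.** Suppose that $t$ is the first index at which $\mathcal G_t$ fails, and let $x\in\mathcal E(h)$ witness the failure. Step (1) gives $\mathrm{cov}_{t-1}\le J^{t-1}$. By (10), all indicators in $\Phi$ equal 1.

Put $a_i=\mathrm{len}_i(x,3h)\in[0,1]$, so that $\sum_ia_i>53\varphi Nh$. By (11),
$$q!\,\Phi\ \ge\sum_{i_1,\dots,i_q\text{ distinct}}a_{i_1}\cdots a_{i_q}\ \ge\Big(\sum_ia_i-q\Big)^q\ \ge(52\varphi Nh)^q .$$
The middle inequality holds because excluding previously chosen indices removes at most $q$ from each sum.

By (12) and Markov's inequality, the first failure occurs at $t$ with probability at most $J^{t-1}2^{-q}\le J^{t-1}2^{-Q}$. Summing over $1\le t\le T\le\log N$ gives at most $J^{\log N}2^{-Q}\le\frac1{3N}$. ∎

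**Proof of Theorem 3.7.** Call a cell *good* if it contains a budget vector that satisfies (5). By Lemma 3.6, the cell of $\beta$ is good with probability at least $1-\frac1{3N}$. The lists, boxes and decompositions depend only on the cell. To bound them on a good cell, we may therefore assume (5).

**(1) Stage 1.** For $1\le t\le T$, Lemma E.1 gives $\mathcal L_t\subseteq\mathcal E(16h_t)=\mathcal E(h_{t-4})$. Hence every $y\in\mathcal L_t$ satisfies
$$\frac1N\sum_i\mathrm{len}_i(y,5h_t)\le848\varphi h_t.\tag{13}$$
This is trivial for $t=0$.

Since $|I_i|\le\mathrm{len}_i(y,5h_t)$, every net is computed with $H=O(\Gamma\varphi)$. So $|\mathcal L_t|\le2^{t(\Gamma\varphi)^{O(1)}}$, and reaching $\mathcal L_t$ costs at most $NK\,2^{t(\Gamma\varphi)^{O(1)}}$. The last round has $2^t\le\min\{N,28\Gamma/\varepsilon\}$. Thus Stage 1 meets the stated time bound.

**(2) The dimension in Stage 2.** Let $h=h_T$. An active agent has a point $s_0$ with $|c_i(s_0;y)-\beta_i|\le4h$. Its slope is at most $\Gamma\mu_i$, so its cost changes by at most $h$ within distance $w_i/\Gamma$ of $s_0$. Hence $w_i\le\Gamma\,\mathrm{len}_i(y,5h)$.

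By (13), $H\le848\varphi\Gamma^2$. Lemma 3.3 and (3) then give
$$r,M\le(\Gamma\varphi)^{O(1)},\qquad n\le(\Gamma\varphi)^{O(1)}\log N .$$
By Lemma E.3 and the bound on $|\mathcal L_T|$, the uniform average of $\nu_l$ over any good cell is at most $N^{(\Gamma\varphi)^{O(1)}}$, for every $l$.

**(3) From uniform averages to expectations.** Let $\pi_i$ be the density of $\beta_i$. On an interval $I$ of length $h$, the quantity $h\sup_I\pi_i$ is at most $\int_I\pi_i$ plus $h$ times the variation of $\pi_i$ on $I$. Summing over the grid intervals gives $\sum_Ih\sup_I\pi_i\le1+\varphi h$. By (3),
$$\sum_{\text{cells}}h^N\sup_{\text{cell}}\prod_i\pi_i\le(1+\varphi h)^N\le e^{2\varphi\Gamma Q}\le N^{(\Gamma\varphi)^{O(1)}} .$$
Consequently $\mathbb E[\mathbf 1_{\rm good}\,\nu_l]\le N^{\chi_0}$ for all $l$, where $\chi_0=(\Gamma\varphi)^{O(1)}$.

**(4) Running time.** By Markov's inequality, except with probability $\frac1{3N}$,
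$$\mathbf 1_{\rm good}\sum_l\frac{\nu_l}{(l+1)^2}\le6N^{\chi_0+1}.$$
On a good cell satisfying this bound, all tests up to level $l$ cost at most $KN^{(\Gamma\varphi)^{O(1)}}(l+1)^3$, simultaneously for all $l$. The last level is $O(\log(\Gamma\varphi/\varepsilon))$.

Whenever Stage 2 is used, (9) gives $N\le(2/\varepsilon)^{O(\log(\Gamma\varphi))}$. We may thus replace the base $N$ by $\min\{N,2/\varepsilon\}$ after enlarging the exponent. This proves (a).

**(5) Number of equilibria.** By Lemmas E.1 and E.2, any finitely many distinct NE give distinct survivors at all large levels. So the number of NE is at most $\liminf_l\nu_l$. By Fatou's lemma and Markov's inequality, $\mathbf 1_{\rm good}\liminf_l\nu_l\le3N^{\chi_0+1}$ except with probability $\frac1{3N}$. This proves (b).

The three exceptional events have total probability at most $1/N$. ∎

## G Proof of Theorem 3.8

### G.1 Worst-Case Budgets

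We reduce from Partition. Let $a_1,\dots,a_n$ be positive integers with sum $2D$. We may assume that all $a_j<D$, since the other instances are trivial. Put $a_0=0$, $\sigma=\frac1{10n}$ and $\gamma=\frac\sigma{10n}$.

There is one impression, and there are agents $0,\dots,n$ with values $\vartheta a_j$. Write $y_j=a_jx_j$ and $Y=\sum_jy_j$. All softmax weights lie in $[1,e^{L\vartheta D}]$. So $\hat c_i=nc_i/\vartheta$ is within a factor $e^{2L\vartheta D}$ of $Y-y_i$. Choose a rational $\vartheta\in(0,1/D]$ of polynomial bit length so small that
$$|\hat c_i-(Y-y_i)|\le\gamma\quad\text{at every profile.}$$
In the units of $\hat c$, give agent 0 the budget $D+3\sigma$, give the others $D+\sigma$, and let the precision be $\gamma$.

**An approximate NE yields a partition.** The budget of agent 0 gives $Y\le D+3\sigma+2\gamma<2D$. So $\mathcal U=\{i\ge1:x_i<1\}$ is nonempty. For $i\in\mathcal U$ we have $Y-y_i\ge D+\sigma-2\gamma$. This implies $Y\ge D$ and $y_i\le3\sigma$. The integer $\sum_{i\notin\mathcal U}a_i=Y-\sum_{i\in\mathcal U}y_i$ thus lies in $[D-3n\sigma,\,D+4\sigma]$, and it equals $D$.

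**A partition yields an exact NE.** Let $\mathcal U\subseteq\{1,\dots,n\}$ have weight $D$, so that $k=|\mathcal U|\ge2$. Put $x_i=1$ outside $\mathcal U$. The budget equations for $i\in\mathcal U$ read
$$\sum_{j\in\mathcal U\setminus\{i\}}y_j=\sigma+e_i(y),$$
where $e_i$ is continuous and $|e_i|\le\gamma$.

The matrix on the left has inverse $\frac1{k-1}\mathbf 1\mathbf 1^\top-I$, whose maximum-norm operator norm is at most 2. Brouwer's theorem gives a solution in the cube $|y_j-\frac\sigma{k-1}|\le2\gamma$, which lies in $(0,1)^k$.

At this solution $Y\le D+2.2\sigma$, so agent 0 is within budget. Every other agent outside $\mathcal U$ has $\hat c_i\le Y-1+\gamma<D$. The profile is an NE.

A solver therefore returns a profile exactly when a partition exists. ∎

### G.2 Low Temperature

**Construction.** Take a formula with $n$ variables and three distinct literals in each clause. Create one agent per literal, $1000n$ agents per clause, and a reserve agent.

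Each impression has an *owner*, with value 1, and a *challenger*. A literal challenger has value $\frac14$, and the reserve agent as challenger has value $\frac12$. All other values are zero.

| Agent | Challengers of the impressions it owns | Budget $B_i$ |
|---|---|---|
| Literal $\ell$ | $\neg\ell$; the reserve agent | $[0.73,0.74]$ |
| Clause agent | its three literals; the reserve agent | $[1.15,1.16]$ |
| Reserve agent | owns no impression | $[K+1,K+2]$ |

We have $K\le4N$. Each $\beta_i$ thus ranges over an interval of length at least $1/400$, and the uniform distribution is 800-smooth. Precision $\varepsilon=10^{-4}/K$ means an error of at most $10^{-4}$ in each $C_i$ and in $\sum_iR_i$.

We use two consequences of $L\ge10^4\ln N$.

- An agent outbid by at least $0.05$ wins with probability at most $N^{-500}$. We call such terms negligible. Their sum over all agents and impressions is below $10^{-4}$.
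- A price is at most the highest competing bid, and at least that bid minus $10^{-4}$. Indeed, the softmax mean plus $1/L$ times the entropy is at least the maximum, and the entropy is at most $\ln N$.

**Factors stay large.** Consider an $\varepsilon$-NE. The reserve agent cannot exhaust its budget, so its factor is 1.

An agent wins an impression that it values at zero with probability at most $1/(N-2)$. Its spending on that impression is negligible unless the price is at most $0.05$. So it spends at most $0.21$ on all such impressions together.

A clause agent with factor at most $0.45$ would spend at most $0.75+0.21$, up to negligible terms. This is too far below its budget, so all clause agents have factors above $0.45$.

A literal with factor at most $0.45$ would then spend at most $0.25+0.17+0.21$, up to negligible terms. The middle term accounts for the impression owned by its negation. This is again too far below the budget. Hence all factors exceed $0.45$.

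**The cost formula.** Consider any profile in which all factors are at least $0.45$ and the reserve agent uses 1. Owners win their literal-challenged impressions up to negligible terms. Hence every agent $i$ other than the reserve agent satisfies
$$\Big|C_i-\frac14\sum_{\ell\text{ challenges }i}x_\ell-\frac{q_i}2\Big|\le10^{-3},\tag{14}$$
where $q_i$ is its probability of winning its reserve-challenged impression.

**Unsatisfiable formulas.** If $x_{\neg\ell}\le0.9$ in an $\varepsilon$-NE, then $C_\ell\le0.726$ by (14), which forces $x_\ell=1$. So the literals with factor at most $0.9$ can all be made true by one assignment.

That assignment violates some clause, whose three literals must all have factors above $0.9$. By (14), each of the $1000n$ agents of this clause has $q_i\le0.98$. Each of their reserve-challenged impressions then yields welfare at most $0.99$. Thus $\sum_iR_i\le K-10n$.

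**Satisfiable formulas.** Fix a satisfying assignment. Let the factors of the true literals range over $[0.45,0.55]$, and set all other factors to 1.

By (14), a true literal spends less than $0.26$ at factor $0.45$ and more than $0.745$ at factor $0.55$. The Poincaré–Miranda theorem gives a profile at which every true literal spends exactly its budget. False literals spend at most $0.64$, and clause agents at most $1.14$. The profile is therefore an NE.

Up to negligible terms, all but $n$ impressions go to their owners. Hence $\sum_iR_i\ge K-2n$.

The formula is thus satisfiable exactly when the solver returns a profile with $\sum_iR_i>K-5n$. ∎
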